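# Statistical Limits of the Most Favorable Perturbation for Probabilistic Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auditor who declares a classifier unfair is expected to say why. The Wasserstein projection test of Taskesen, Blanchet, Kuhn and Nguyen answers with the most favorable perturbation, the cheapest displacement of the features that makes the classifier fair. We determine how accurately this explanation can be learned from $N$ samples. For a logistic classifier, the local minimax mean squared error has order $N^{-1}$, $N^{-5/6}$ or $N^{-1/2}$, according as the largest required change in log-odds is below, equal to or above $3\sqrt3/2$. We also find the exact constants. The error of the empirical projection can be reduced by the factors $1$, $2^{1/6}$ and $\sqrt2$, respectively, and by no more; bagging attains these limits. In the third regime the published formula for the projection fails, with a probability that converges to an explicit number in $(0,1)$. For general classifiers, the sharp worst-case rate is $N^{-1/2}$ under smoothness and $N^{-1/4}$ without it.

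## 1. Introduction

Classifiers help to decide who receives a loan, an interview or an early release, and they are increasingly subject to fairness audits. A bare verdict is of limited use to the people involved. They also need to know where the disparity lies, and they need some assurance that a second audit would tell the same story.

Taskesen, Blanchet, Kuhn and Nguyen [15] proposed a test that comes with such an explanation. It projects the empirical distribution, in Wasserstein distance, onto the distributions under which a logistic classifier is fair. The length of the projection gives the test statistic. The optimal displacement, called the most favorable perturbation, shows whose features would have to change and by how much.

The test statistic is now well understood near the null hypothesis. The explanation, however, is wanted when the null hypothesis is false. Since it is determined by one Lagrange multiplier and two group proportions, one might expect a mean squared error of order $1/N$, and an efficient plug-in estimator. We show that both expectations fail once the classifier is sufficiently unfair, even with Gaussian features.

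**Contributions.** We obtain three results on the limits of this form of interpretability.

1. For logistic classifiers, we compute the local asymptotic minimax risk of the most favorable perturbation, including its constant. The risk has order $N^{-H}$ with $H\in\{1,5/6,1/2\}$. The construction of [15] exceeds it by exactly the factor $2^{1-H}$, and averaging over bootstrap samples removes this factor.
2. It is asserted in [15, Section 4.3] that the projection moves each sample to a single destination. We compute the limiting probability that this is false. It is positive exactly when $H=1/2$.
3. For general classifiers, we prove matching upper and lower bounds of order $N^{-1/2}$ in the smooth case and $N^{-1/4}$ in the continuous case. Piecewise linear classifiers with seven breakpoints already force the slower rate.

Section 2 formulates the estimation problem and reviews related work. Section 3 treats logistic classifiers, Section 4 treats general classifiers, and Section 5 discusses implications and limitations. The proofs are collected in the Appendix.

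## 2. Estimation Framework and Literature Review

Let $(X,A,Y)\in\mathbb R^d\times\{0,1\}^2$ be the features, the sensitive attribute and the label, with joint law $\mathbb P$. *Group $a$* is the event $\{A=a,Y=1\}$. We write $I_a$ for its indicator, $p_a>0$ for its probability and $\mathbb E_a$ for the conditional expectation given this event. Set $\epsilon_1=1$, $\epsilon_0=-1$ and $\lambda_a=\epsilon_a/p_a$.

A known continuous classifier $h:\mathbb R^d\to[0,1]$ is *fair* if it satisfies probabilistic equal opportunity [10], that is, $\mathbb E_1h(X)=\mathbb E_0h(X)$. As in [15], we use the type-2 Wasserstein distance with an infinite cost for changing $A$ or $Y$. The norm on the features is Euclidean. A *projection* of $\mathbb P$ is a closest distribution under which $h$ is fair.

For $t\in\mathbb R$, fix a Borel selection
$$
T_t(x)\in\arg\min_{z\in\mathbb R^d}\Big\{\tfrac12\|z-x\|^2+t\,h(z)\Big\}.\tag{1}
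$$
Comparison with $z=x$ gives $\|T_t(x)-x\|^2\le2|t|$. The optimal value in (1) is concave in $t$ with supergradient $h(T_t(x))$. Hence the functions
$$
m_a(t)=\mathbb E_a\,h(T_t(X)),\qquad G(\theta)=m_1(\theta\lambda_1)-m_0(\theta\lambda_0)
$$
are nonincreasing, and $G$ is a supergradient of the concave dual objective
$$
\theta\mapsto\mathbb E_{\mathbb P}\min_z\Big\{\tfrac12\|z-X\|^2+\theta(\lambda_0I_0+\lambda_1I_1)h(z)\Big\}.\tag{2}
$$
Up to a factor of two, this is the dual objective of [15], whose multiplier is $2\theta$. The following lemma is the usual complementary slackness condition.

**Lemma 2.1 (Projections).** *Suppose that $G(\theta-)\ge0\ge G(\theta+)$, and put $t_a=\theta\lambda_a$. Assume that $\mathbb P$ has finite support, or that the minimizer in (1) with $t=t_a$ is unique almost surely in each group $a$. Then a projection exists. The projections are exactly the fair distributions obtained by fixing the mass with $Y=0$ and sending the mass at each $x$ in group $a$ to minimizers of (1) with $t=t_a$.*

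**Definition 2.2 (Most favorable perturbation and risk).** When these minimizers are almost surely unique, the *most favorable perturbation* is the map
$$
T_{\mathbb P}(x,a,1)=T_{t_a}(x),\qquad T_{\mathbb P}(x,a,0)=x.
$$
The risk of an estimator $\widehat T$ based on $N$ independent samples from $\mathbb P$ is
$$
\operatorname{Risk}(\widehat T,\mathbb P)=\mathbb E\,\big\|\widehat T(X,A,Y)-T_{\mathbb P}(X,A,Y)\big\|^2,
$$
where $(X,A,Y)\sim\mathbb P$ is independent of the samples.

The *plug-in estimator* $\widehat T^{\rm plug}$ maximizes (2) under the empirical distribution $\widehat{\mathbb P}^N$, obtains a multiplier $\hat\theta$, and replaces $t_a$ by $\hat t_a=\epsilon_a\hat\theta/\hat p_a$. At the sample points, it is the perturbation constructed in [15].

**Literature related to Wasserstein projections.** Si et al. [13] extend the test to thresholded classifiers and composite hypotheses. Lin et al. [8] give higher-order expansions of the statistic under the null hypothesis and local alternatives. The closest result that we know for the projection itself is due to Laurindo Monteiro and Loubes [9], who describe it through maps of the form (1) and give a weak consistency theorem without a rate. In distributionally robust optimization, extremal distributions are known to need at most $N+1$ atoms [5], and sometimes more than $N$ [7, Example 5]. Theorem 3.5 determines how often the extra atom is needed in the fairness problem.

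**Literature related to transport map estimation.** Hütter and Rigollet [6] study minimax rates for smooth transport maps. For maps onto a finite set, Pooladian et al. [11] prove the minimax rate $N^{-1/2}$. In that setting, Sadhu et al. [12] compute the asymptotic squared $L^2$ risk of the plug-in map and prove its efficiency in a weaker, dual Hölder norm. The principle that a jump of uncertain location costs $N^{-1/2}$ appears in both papers. Our target distribution is defined implicitly by a constraint, and we identify the optimal $L^2$ constant, which the plug-in map can miss. Bagging is due to Breiman [1], and Bühlmann and Yu [2] showed how it improves an estimated indicator by smoothing it. Our local lower bound follows the Hájek–Le Cam method [17, Chapter 8], adapted to a parameter that is not differentiable.

**Notations.** We write $\mathbb Q\phi=\mathbb E_{\mathbb Q}\phi$. The variable $Z$ is standard normal, and $r^{1/3}$ is the real cube root. The letters $K$ and $c$ denote positive constants that do not depend on $N$ and may change between occurrences.

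## 3. Estimating the Perturbation for Logistic Classifiers

Let $h(x)=\sigma(\beta^\top x)$, where $\sigma(u)=1/(1+e^{-u})$ and $\beta\neq0$, and let $S=\beta^\top X$ be the log-odds. Replacing $(X,\beta)$ by $(\|\beta\|X,\beta/\|\beta\|)$ preserves $S$ and multiplies all risks by $\|\beta\|^2$. We therefore take $\|\beta\|=1$. The following assumption is in force throughout this section.

**Assumption 3.1.** In each group $a$, the variable $S$ has a bounded, continuous, strictly positive density $f_a$.

### 3.1. Geometry of the Perturbation

Only motion along $\beta$ affects $h$. Thus $T_t(x)=x+(u_t(s)-s)\beta$ with $s=\beta^\top x$ and
$$
u_t(s)\in\arg\min_{u\in\mathbb R}\Big\{\tfrac12(u-s)^2+t\sigma(u)\Big\}.\tag{3}
$$
Define the critical values
$$
t_c=6\sqrt3,\qquad u_c=\log(2+\sqrt3),\qquad s_c=u_c+\sqrt3 .
$$

**Lemma 3.2 (Formation of a jump).**

1. *The function $u_t(s)$ is strictly increasing in $s$ and strictly decreasing in $t$. For $\delta\ge0$, we have $u_t(s-\delta/4)\le u_{t+\delta}(s)\le u_t(s)$.*
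2. *For $|t|\le t_c$, the minimizer in (3) is unique. For $|t|>t_c$, it is unique except at one point $s_t$, where there are two minimizers $u_t^-<u_t^+$. Put*
$$
J_t=u_t^+-u_t^-,\qquad\Delta_t=\sigma(u_t^+)-\sigma(u_t^-).
$$
*Then $s_t$ and $u_t^\pm$ are continuously differentiable, $ds_t/dt=\Delta_t/J_t$, and $1+t\sigma''>0$ outside $(u_t^-,u_t^+)$. Moreover, $J_t\to0$ as $|t|\downarrow t_c$.*
3. *The function $m_a$ is differentiable, with*
$$
-m_a'(t)=\int_{\mathbb R\setminus[u_t^-,u_t^+]}\sigma'(u)^2f_a\big(u+t\sigma'(u)\big)\,du+\frac{f_a(s_t)\Delta_t^2}{J_t}>0.\tag{4}
$$
*For $|t|\le t_c$, the excluded interval and the last term are absent.*

Problem (3) is a Hopf–Lax formula. The jump is the classical shock of Burgers' equation, and $ds_t/dt=\Delta_t/J_t$ is its Rankine–Hugoniot speed [4, Chapter 3].

For every distribution that charges both groups, $G$ decreases strictly from $1$ to $-1$. It therefore changes sign at a unique point. From now on, $\theta$ denotes this point for $\mathbb P$, and $t_a=\theta\lambda_a$. We assign to each group an exponent and a constant.

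| Regime | $H_a$ | $C_a$ |
|---|---|---|
| $\lvert t_a\rvert<t_c$ | $1$ | $\mathbb E_a\Big[\Big(\dfrac{\sigma'(u_{t_a}(S))}{1+t_a\sigma''(u_{t_a}(S))}\Big)^2\Big]$ |
| $t_a=\pm t_c$ | $5/6$ | $\dfrac{\Gamma(1/3)^2}{10\,\Gamma(2/3)}\,f_a(\pm s_c)$ |
| $\lvert t_a\rvert>t_c$ | $1/2$ | $f_a(s_{t_a})\,J_{t_a}\Delta_{t_a}$ |

**Lemma 3.3 (Sensitivity to the multiplier).** *Let $D_a(\tau,\tau')=\mathbb E_a(u_\tau(S)-u_{\tau'}(S))^2$. As $\eta\downarrow0$,*
$$
\eta^{-2H_a}D_a(t_a+\eta\delta,\;t_a+\eta\delta')\to C_a|\delta-\delta'|^{2H_a}\tag{5}
$$
*locally uniformly in $(\delta,\delta')$. Moreover, for all $\delta\in\mathbb R$,*
$$
D_a(t_a,t_a+\delta)\le K\big(|\delta|^{2H_a}+\delta^2\big).\tag{6}
$$

The exponent $H=\min(H_0,H_1)$ can be read off the explanation itself. The first-order condition for (3) is $s-u=t\sigma'(u)$. For $|t|\le t_c$, the largest displacement is thus $|t|/4$, and for $|t|>t_c$ it exceeds $t_c/4$ by strict monotonicity in $t$. Hence $H$ equals $1$, $5/6$ or $1/2$ according as the largest change in log-odds under $T_{\mathbb P}$ is below, equal to or above $3\sqrt3/2\approx2.6$.

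### 3.2. Minimax Risk

Put
$$
\mu=m_0(t_0)=m_1(t_1),\qquad\kappa_a=-m_a'(t_a),\qquad\kappa=\frac{\kappa_0}{p_0}+\frac{\kappa_1}{p_1},\qquad\pi_a=\frac{I_a}{p_a}-1 .
$$
The influence functions of $\theta$ and $t_a$ will turn out to be
$$
\chi=\frac1\kappa\sum_{a}\Big\{\lambda_aI_a\big(\sigma(u_{t_a}(S))-\mu\big)+\frac{\theta\kappa_a}{p_a}\pi_a\Big\},\qquad\varphi_a=\lambda_a(\chi-\theta\pi_a).
$$
Each $\varphi_a$ is bounded, centered and nonconstant. Let $v_a^2=\mathbb P\varphi_a^2$ and
$$
\Lambda=\mathbb E|Z|^{2H}\sum_{a:\,H_a=H}p_aC_av_a^{2H}\in(0,\infty).
$$

The *bagged estimator* $\widehat T^{B}$ averages the plug-in estimators computed from $B$ independent bootstrap samples of size $N$. For $B=\infty$, it is the exact bootstrap expectation. To define all estimators on exceptional samples, we replace an estimate of $t_a$ by zero if a group is empty or if its absolute value exceeds $N$. This happens with exponentially small probability.

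We compare estimators on the shrinking neighborhoods
$$
\mathcal U_N(M)=\big\{\mathbb P'\ll\mathbb P:\ |d\mathbb P'/d\mathbb P-1|\le M/\sqrt N\big\}.
$$

**Theorem 3.4 (Exact minimax risk).** *The following statements hold.*

1. *With the infimum taken over all estimators, including those that depend on $\mathbb P$,*
$$
\lim_{M\to\infty}\ \liminf_{N\to\infty}\ \inf_{\widehat T}\ \sup_{\mathbb P'\in\mathcal U_N(M)}N^H\operatorname{Risk}(\widehat T,\mathbb P')=2^{H-1}\Lambda .
$$
2. *For each fixed $M$ and $B\in\{1,2,\dots,\infty\}$, uniformly over $\mathbb P'\in\mathcal U_N(M)$,*
$$
N^H\operatorname{Risk}(\widehat T^{\rm plug},\mathbb P')\to\Lambda,\qquad N^H\operatorname{Risk}(\widehat T^{B},\mathbb P')\to2^{H-1}\Big(1+\frac1B\Big)\Lambda .
$$

The possible improvement over [15] is therefore exactly the factor $2^{1-H}$, whatever the densities and the group proportions. The estimator $\widehat T^\infty$ attains it without knowing the regime and without a tuning parameter. When $H=1/2$, three bootstrap samples already improve on the plug-in estimator.

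The factor $\sqrt2$ has a simple explanation. The data locate the jump only to within order $N^{-1/2}$. Committing to one location produces a rescaled error of $\mathbb E|Z|=\sqrt{2/\pi}$. Averaging over the plausible locations produces $\int\Pr(Z\le r)\Pr(Z>r)\,dr=1/\sqrt\pi$.

### 3.3. Most Favorable Distributions

The lemma in [15, Section 4.3] describes the projection of $\widehat{\mathbb P}^N$ as the uniform distribution on $N$ perturbed samples. It is noted there that the inner minimizer need not be unique. However, if the empirical version of $G$ jumps over zero, then no choice of one minimizer per sample is fair. The next theorem shows that this is not a rare tie.

**Theorem 3.5 (Probability of splitting a sample).** *When both groups are observed, the projection of $\widehat{\mathbb P}^N$ is almost surely unique and splits at most one sample. Let $\mathcal S_N$ be the event that it splits a sample. On this event it has an atom of mass less than $1/N$, and*
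$$
\lim_{N\to\infty}\Pr(\mathcal S_N)=\frac1\kappa\sum_{a:\,|t_a|>t_c}\frac{f_a(s_{t_a})\,\Delta_{t_a}^2}{p_a\,J_{t_a}} .
$$

By (4), the limit lies strictly between $0$ and $1$ if $H=1/2$, and it is zero otherwise. The formula of [15] is repaired by dividing the exceptional sample between its two minimizers. The value of the test statistic is unaffected.

**Example 3.6 (Gaussian features).** The synthetic distribution in [15, Section 6.1] has $p_1=0.2$ and $p_0=0.1$. For $\beta=(1,0)^\top$, the log-odds have laws $\mathcal N(6,3.5)$ in group 1 and $\mathcal N(-2,5)$ in group 0. At the multiplier $p_0t_c$, the displacements are at most $1.3$ and $2.6$, respectively. Therefore
$$
G(p_0t_c)\ge\big(1-\mathbb E_1e^{-(S-1.3)}\big)-\mathbb E_0\sigma(S+2.6)\ge(1-e^{-2.95})-\big(\tfrac12+\tfrac{0.6}4\big)>0 .
$$
It follows that $|t_0|>t_c$ and $H=1/2$. Lowering the mean in group 1 moves $\theta$ continuously to zero, so all three regimes occur with Gaussian features.

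**Remark 3.7 (Equalized odds).** For probabilistic equalized odds, the projection decomposes over the two labels [15, Section 5.1]. If Assumption 3.1 holds in all four cells $(a,y)$, then Theorem 3.4 holds with the same proof. The influence functions are formed separately for each label, and the minimum defining $H$ and the sum defining $\Lambda$ range over the four cells.

## 4. Estimating the Perturbation for General Classifiers

We next ask how slow the rate can be beyond logistic regression. Let $\mathcal C(R)$ consist of the pairs $(h,\mathbb P)$ such that

- $h:\mathbb R^d\to[0,1]$ is continuous;
- in each group, $p_a\ge1/R$ and $X$ has a density bounded by $Re^{-\|x\|/R}$;
- $G$ has a zero in $[-R,R]$.

For fixed $t$, the minimizer in (1) is unique at almost every $x$ (see Appendix A.3), so $T_{\mathbb P}$ is well defined. The subclass $\mathcal C_{\rm sm}(R)$ additionally requires that $\nabla h$ be $R$-Lipschitz and that $\mathbb E_a\|\nabla h(X)\|^2\ge1/R$ in both groups. Since the classifier is known, the relevant minimax risk over a class $\mathcal C$ is
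$$
\mathfrak M_N(\mathcal C)=\sup_h\ \inf_{\widehat T}\ \sup_{\mathbb P:\,(h,\mathbb P)\in\mathcal C}\operatorname{Risk}(\widehat T,\mathbb P).
$$

**Theorem 4.1 (Worst-case rates).** *For every $d$ and all sufficiently large $R$, as $N\to\infty$,*
$$
\mathfrak M_N(\mathcal C(R))\asymp N^{-1/4},\qquad\mathfrak M_N(\mathcal C_{\rm sm}(R))\asymp N^{-1/2},
$$
*with constants depending only on $d$ and $R$. The plug-in estimator with (2) maximized over $[-R,R]$ attains both rates. The first lower bound holds even for $2$-Lipschitz, piecewise linear functions of one feature with seven breakpoints.*

Logistic regression is thus already as hard as any smooth classifier. With kinks, the problem becomes harder than estimating a transport map onto a finite set [11]. In our example, a jump separates two destinations whose scores differ by order $N^{-1/4}$. Moving the jump by order $N^{-1/4}$ changes the group mean by only $N^{-1/2}$, which is hidden by sampling noise.

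## 5. Concluding Remarks and Broader Impact

We have determined how accurately the most favorable perturbation can be estimated. For logistic classifiers the answer includes the constant and an estimator that attains it. An audit can reject fairness with overwhelming evidence while its explanation converges much more slowly than the parametric rate. Reported changes in log-odds above $2.6$ are a warning sign, because individuals near the jump may receive very different explanations in two independent audits.

The results have several limitations. First, they concern the Euclidean cost, exact labels and squared error. Second, bagging improves the estimate of the population perturbation, but the bagged map need not make the observed sample exactly fair. Third, Theorem 4.1 is a worst-case statement, and the classifier in its $N^{-1/4}$ lower bound depends on $N$. Finally, even a perfectly estimated perturbation describes a geometric distance to fairness and does not identify the cause of a disparity.

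## Appendix A. Proofs

### A.1. Proofs of Section 2

**Proof of Lemma 2.1.** Consider a transport plan of finite cost from $\mathbb P$ to a fair distribution, and let $X'$ be the destination of $X$. The plan preserves $(A,Y)$, so fairness gives
$$
\tfrac12\mathbb E\|X'-X\|^2=\mathbb E\Big[\tfrac12\|X'-X\|^2+\theta(\lambda_0I_0+\lambda_1I_1)h(X')\Big].
$$
This is at least the value of (2), with equality if and only if $X'$ is almost surely a minimizer. It remains to find a fair plan supported on minimizers.

Limit points of $T_{\theta'\lambda_a}(x)$ as $\theta'\uparrow\theta$, and as $\theta'\downarrow\theta$, are minimizers for $t_a$. They yield two plans whose differences in group means are $G(\theta-)\ge0$ and $G(\theta+)\le0$. A mixture of these plans is fair. ∎

### A.2. Proofs of Section 3

**Proof of Lemma 3.2.** *Part 1.* Adding a strictly increasing function to an objective moves every minimizer weakly to the left of every original minimizer. Apply this to the functions $\delta u$, $\delta\sigma(u)$ and $\delta(u/4-\sigma(u))$ with $\delta>0$. This gives both monotonicity statements and the two-sided bound. Strictness follows from the first-order condition
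$$
s=u+t\sigma'(u),\tag{7}
$$
because $\sigma'>0$.

*Part 2.* By the symmetry $(s,u,t)\mapsto(-s,-u,-t)$, we may take $t\ge0$. With $y=\tanh(u/2)$, we have $\sigma'=(1-y^2)/4$ and $\sigma''=-y(1-y^2)/4$. Thus $\sigma''$ has its unique minimum at $y=1/\sqrt3$, that is, at $u_c$. Direct differentiation gives
$$
\sigma'(u_c)=\tfrac16,\qquad\sigma''(u_c)=-\tfrac1{t_c},\qquad\sigma'''(u_c)=0,\qquad\sigma''''(u_c)=\tfrac1{t_c}.\tag{8}
$$
For $t\le t_c$, the right side of (7) is an increasing bijection, so the minimizer is unique.

For $t>t_c$, the set $\{1+t\sigma''\le0\}$ is a compact interval around $u_c$ on which the objective is strictly concave. It contains no local minimizer, and each complementary half-line contains at most one stationary point. The minimizers increase with $s$, stay within $t/4$ of $s$, and have a closed graph. Hence there is exactly one value $s_t$ at which both half-lines contain a minimizer.

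The triple $(u_t^-,u_t^+,s_t)$ solves two copies of (7) and the equation stating that the two objective values agree. Conversely, any solution with one point in each half-line consists of global minimizers. The Jacobian of this system is triangular, with nonzero diagonal entries $1+t\sigma''(u_t^\pm)$ and $-J_t$. The implicit function theorem gives differentiability, and differentiating the third equation gives $\Delta_t-J_t\,ds_t/dt=0$.

As $t\downarrow t_c$, uniqueness at $t_c$ and the inequalities $u_t^-<u_c<u_t^+$ force $u_t^\pm\to u_c$ and $s_t\to s_c$.

*Part 3.* Let $\psi_t$ be the generalized inverse of $u_t$. It equals $s_t$ on $[u_t^-,u_t^+]$ and $u+t\sigma'(u)$ elsewhere. By Fubini's theorem,
$$
m_a(t)=\int\sigma'(u)\int_{\psi_t(u)}^\infty f_a(s)\,ds\,du .
$$
Part 1 shows that $\psi_t(u)$ is $\frac14$-Lipschitz in $t$. By Part 2, it is differentiable at a given $t$ for all but at most two values of $u$. The derivative is $\Delta_t/J_t$ inside the interval and $\sigma'(u)$ outside. Dominated convergence yields (4). ∎

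**Proof of Lemma 3.3.** We drop the index $a$ and assume $t\ge0$ by symmetry. Lemma 3.2 gives
$$
|u_{t+\delta}(s)-u_t(s)|\le u_t(s+|\delta|/4)-u_t(s-|\delta|/4).\tag{9}
$$
Away from the jump and from $(t,s)=(t_c,s_c)$, equation (7) gives
$$
\partial_su=\frac1{1+t\sigma''(u)},\qquad\partial_tu=-\frac{\sigma'(u)}{1+t\sigma''(u)}.\tag{10}
$$
The limits below remain valid when $(\delta,\delta')$ is replaced by a convergent sequence, which proves local uniformity.

*Case $t<t_c$.* The derivatives (10) are bounded for parameters near $t$. Thus (9) gives (6), and dominated convergence gives (5).

*Case $t>t_c$.* The function $u_t$ is the sum of a Lipschitz function and one step. Since $f$ is bounded, (9) gives (6).

For (5), consider the interval between $s_{t+\eta\delta}$ and $s_{t+\eta\delta'}$. Its length is $\eta|\delta-\delta'|\Delta_t/J_t+o(\eta)$. On this interval the two minimizers lie on different sides of the jump, and their distance tends uniformly to $J_t$. Outside it, no intermediate parameter places a jump at $s$, so (10) bounds their distance by $K\eta$. Consequently,
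$$
D(t+\eta\delta,t+\eta\delta')=\eta f(s_t)J_t\Delta_t|\delta-\delta'|+o(\eta).
$$

*Case $t=t_c$.* By (8),
$$
u+t_c\sigma'(u)=s_c+\tfrac16(u-u_c)^3+O\big((u-u_c)^4\big).\tag{11}
$$
The derivative of the left side is asymptotic to $(u-u_c)^2/2$ near $u_c$, and it is bounded away from zero outside any neighborhood of $u_c$. Hence $\partial_su_{t_c}(s)\le K(1+|s-s_c|^{-2/3})$, and (9) implies
$$
|u_{t_c+\delta}(s)-u_{t_c}(s)|\le K|\delta|+K\big[(s-s_c+|\delta|)^{1/3}-(s-s_c-|\delta|)^{1/3}\big].\tag{12}
$$
The square of the bracket has Lebesgue integral $K|\delta|^{5/3}$. This proves (6).

For (5), substitute $s=s_c+\eta r/6$ and $u_{t_c+\eta\delta}(s)=u_c+\eta^{1/3}w$. For fixed $r$, the quantity $w$ stays bounded by (11) and (12). Equations (7), (8) and (11) give $r=w^3+\delta+o(1)$, so $w\to(r-\delta)^{1/3}$.

By (12), the region $|s-s_c|>1$ contributes $O(\eta^2)$ to $D$. On the remaining region, the bracket in (12) dominates the first term for small increments. The rescaled difference is then bounded by $K[(r+K)^{1/3}-(r-K)^{1/3}]$, which is square integrable. Dominated convergence shows that the left side of (5) tends to
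$$
\tfrac16f(s_c)\,|\delta-\delta'|^{5/3}\int\big((r+1)^{1/3}-r^{1/3}\big)^2dr .
$$
The derivative of $r^{1/3}$ has Fourier transform $\Gamma(1/3)|\xi|^{-1/3}/\sqrt3$. By Plancherel's theorem, the last integral equals
$$
\frac{\Gamma(1/3)^2}{6\pi}\int\frac{|e^{i\xi}-1|^2}{|\xi|^{8/3}}\,d\xi=\frac{\Gamma(1/3)^2}{6\pi}\cdot\frac{4\pi}{\Gamma(8/3)}=\frac{3\,\Gamma(1/3)^2}{5\,\Gamma(2/3)}.\qquad∎
$$

Before proving Theorem 3.4, we linearize the multipliers for nearby, empirical and bootstrap distributions at once. Call a sequence of random distributions $\mathbb Q_N$ *regular* if, for every measurable $\phi$ with values in $[0,1]$ and every $r>0$,
$$
\Pr\big(|\mathbb Q_N\phi-\mathbb P\phi|>r\big)\le Ke^{-cNr^2},\qquad\mathbb E(\mathbb Q_N\phi-\mathbb P\phi)^2\le\frac{K\,\mathbb P\phi}{N},\tag{13}
$$
with constants independent of $\phi$ and $r$. Any deterministic sequence $\mathbb P_N\in\mathcal U_N(M)$ is regular, because $|\mathbb P_N\phi-\mathbb P\phi|\le M\mathbb P\phi/\sqrt N$. Passing from $\mathbb Q_N$ to the empirical distribution of $N$ draws from $\mathbb Q_N$ preserves regularity. This follows from Hoeffding's inequality and the conditional variance bound $\mathbb Q_N\phi/N$. Empirical and bootstrap distributions under $\mathbb P_N$ are therefore regular too.

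**Lemma A.1 (Linearization).** *Let $\mathbb Q_N$ be regular, and define $t_a(\mathbb Q_N)$ with the truncation of Section 3.2. Then*
$$
\sqrt N\big(t_a(\mathbb Q_N)-t_a\big)=\sqrt N\,\mathbb Q_N\varphi_a+o_P(1),
$$
*and every moment of the left side is bounded in $N$. The truncation is active with exponentially small probability.*

**Proof.** Write $q_a=\mathbb Q_NI_a=p_a(1+\mathbb Q_N\pi_a)$, and let $G_N$ be the function $G$ computed under $\mathbb Q_N$.

We first bound the tails. Since $G$ is strictly decreasing and $G'(\theta)=-\kappa<0$, we have $G(\theta+r/2)\le-cr$ and $G(\theta-r/2)\ge cr$ for $0<r\le1$. Suppose that the six quantities
$$
q_a,\qquad\mathbb Q_N\big[I_a\sigma(u_{\lambda_a(\theta\pm r/2)}(S))\big]\qquad(a=0,1)
$$
are within a sufficiently small multiple of $r$ of their values under $\mathbb P$. Then $(\theta+r)/q_a\ge(\theta+r/2)/p_a$, and monotonicity gives $G_N(\theta+r)<0$. Likewise $G_N(\theta-r)>0$. Before truncation, we thus have $|t_a(\mathbb Q_N)-t_a|\le Kr$. By (13), this holds with probability at least $1-Ke^{-cNr^2}$. Together with the truncation at $N$, this proves the last two assertions.

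Next fix $w\in\mathbb R$. The function $I_a[\sigma(u_{t_a+w/\sqrt N}(S))-\sigma(u_{t_a}(S))]$ has constant sign, and its $\mathbb P$-mean is $-p_a\kappa_aw/\sqrt N+o(N^{-1/2})$. The second bound in (13) gives
$$
\sqrt N\,\mathbb Q_N\Big[I_a\big(\sigma(u_{t_a+w/\sqrt N}(S))-\sigma(u_{t_a}(S))\big)\Big]\to-p_a\kappa_aw
$$
in probability. The convergence is locally uniform in $w$, because the left side is monotone and the limit is continuous. Moreover,
$$
\sqrt N\Big(\frac{\epsilon_a(\theta+z/\sqrt N)}{q_a}-t_a\Big)=\lambda_a\big(z-\theta\sqrt N\,\mathbb Q_N\pi_a\big)+o_P(1).\tag{14}
$$
Substituting into the definition of $G_N$ gives, locally uniformly in $z$,
$$
\sqrt N\,G_N(\theta+z/\sqrt N)=\kappa\big(\sqrt N\,\mathbb Q_N\chi-z\big)+o_P(1).
$$
The sign change therefore occurs at $z=\sqrt N\,\mathbb Q_N\chi+o_P(1)$. Inserting this value in (14) completes the proof. ∎

**Proof of Theorem 3.4.** We use the following identity for a point $w$ in a Hilbert space and independent copies $V,V'$ of a square-integrable random element:
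$$
\mathbb E\|V-w\|^2=\|\mathbb EV-w\|^2+\tfrac12\mathbb E\|V-V'\|^2.\tag{15}
$$
For $\mathbb P'\in\mathcal U_N(M)$, squared norms in $L^2(\mathbb P')$ and $L^2(\mathbb P)$ agree up to a factor $1+O(N^{-1/2})$. We may thus measure all losses in $L^2(\mathbb P)$. The squared distance between the maps with parameters $(\tau_a)$ and $(\tau_a')$ is then $\sum_ap_aD_a(\tau_a,\tau_a')$.

*Part 2.* Take any sequence $\mathbb P_N\in\mathcal U_N(M)$ and sample from $\mathbb P_N$. Let $\bar t_a=t_a(\mathbb P_N)$, and let $t_a^*,t_a^{**}$ be the estimates from two conditionally independent bootstrap samples. Apply Lemma A.1 and the central limit theorem for bounded triangular arrays, first conditionally on the data and then to the data. This gives
$$
\sqrt N\big(\hat t_a-\bar t_a,\ t_a^*-\hat t_a,\ t_a^{**}-\hat t_a\big)\xrightarrow{d}v_a(Z_0,Z_1,Z_2)
$$
with independent standard normal $Z_j$. By (6), the triangle inequality and the moment bounds in Lemma A.1, the rescaled distances below are uniformly integrable. With $\Lambda_a=C_av_a^{2H_a}\mathbb E|Z|^{2H_a}$, equation (5) yields
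$$
N^{H_a}\mathbb ED_a(\hat t_a,\bar t_a)\to\Lambda_a,\qquad N^{H_a}\mathbb ED_a(t_a^*,\bar t_a)\to2^{H_a}\Lambda_a,\qquad N^{H_a}\mathbb ED_a(t_a^*,t_a^{**})\to2^{H_a}\Lambda_a .
$$
The factors $2^{H_a}$ arise because $Z_0+Z_1$ and $Z_1-Z_2$ have variance two. Groups with $H_a>H$ are negligible at scale $N^{-H}$, so the first limit gives the plug-in risk.

Now apply (15) to a uniformly chosen one of the $B$ bootstrap maps, or to the bootstrap law itself if $B=\infty$. The expected $L^2(\mathbb P)$ loss of $\widehat T^B$ equals
$$
\sum_ap_a\Big[\mathbb ED_a(t_a^*,\bar t_a)-\tfrac12\big(1-\tfrac1B\big)\mathbb ED_a(t_a^*,t_a^{**})\Big].
$$
After multiplication by $N^H$, this tends to $2^{H-1}(1+1/B)\Lambda$. Uniformity follows because the sequence $\mathbb P_N$ was arbitrary.

*Part 1.* Part 2 with $B=\infty$ gives the upper bound. For the lower bound, let $g=(g_1,\dots,g_k)$ be an orthonormal basis of the span of $\varphi_0,\varphi_1$ in $L^2(\mathbb P)$. These functions are bounded and centered. For $\xi$ in a closed ball $\mathbb B\subset\mathbb R^k$ around the origin, define
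$$
d\mathbb P_{N,\xi}=\big(1+\xi^\top g/\sqrt N\big)\,d\mathbb P .
$$
For a suitable $M$ and all large $N$, these distributions lie in $\mathcal U_N(M)$. Let $T_{N,\xi}$ be their most favorable perturbations, and put $b_a=\mathbb P[g\varphi_a]$, so that $\|b_a\|=v_a$. Lemmas A.1 and 3.3 give
$$
N^H\|T_{N,\xi}-T_{N,\xi'}\|_{L^2(\mathbb P)}^2\to\mathcal D(\xi-\xi'),\qquad\mathcal D(\zeta)=\sum_{a:\,H_a=H}p_aC_a|b_a^\top\zeta|^{2H}.
$$

Let $L_\xi$ be the likelihood ratio of the sample under $\mathbb P_{N,\xi}$ relative to $\mathbb P$. By (15), every estimator satisfies, for each sample,
$$
\int_{\mathbb B}\|\widehat T-T_{N,\xi}\|_{L^2(\mathbb P)}^2L_\xi\,d\xi\ \ge\ \frac{\iint_{\mathbb B^2}\|T_{N,\xi}-T_{N,\xi'}\|_{L^2(\mathbb P)}^2L_\xi L_{\xi'}\,d\xi\,d\xi'}{2\int_{\mathbb B}L_\xi\,d\xi}.
$$
The $\mathbb P$-expectation of the left side, divided by the volume $|\mathbb B|$, is an average risk. It therefore bounds the maximum risk from below.

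A Taylor expansion gives $\log L_\xi=\xi^\top W_N-\|\xi\|^2/2+o_P(1)$ uniformly on $\mathbb B$, where $W_N=\sqrt N\,\widehat{\mathbb P}^Ng$ converges in law to $W\sim\mathcal N(0,\mathrm{Id}_k)$. Let $\mathfrak n$ be the density of $W$. By Skorokhod's representation theorem and Fatou's lemma, the lower limit of the rescaled minimax risk is at least
$$
\frac1{2|\mathbb B|}\int_{\mathbb R^k}\frac{\iint_{\mathbb B^2}\mathcal D(\xi-\xi')\,\mathfrak n(w-\xi)\,\mathfrak n(w-\xi')\,d\xi\,d\xi'}{\int_{\mathbb B}\mathfrak n(w-\xi)\,d\xi}\,dw .
$$
The denominator is at most one. Dropping it and integrating over $w$ leaves
$$
\frac12\,\mathbb E\bigg[\mathcal D(\sqrt2W)\,\frac{|\mathbb B\cap(\mathbb B+\sqrt2W)|}{|\mathbb B|}\bigg].
$$
As the radius of $\mathbb B$ tends to infinity, this converges to $\frac12\mathbb E\mathcal D(\sqrt2W)=2^{H-1}\Lambda$. ∎

**Proof of Theorem 3.5.** Condition on all attributes and labels, and let $G_N$ be the empirical version of $G$. A sample $i$ in group $a$ creates a jump of $G_N$ at $\theta'$ exactly when $S_i=s_\tau$, where $\tau=\epsilon_a\theta'/\hat p_a$ and $|\tau|>t_c$. The map $\tau\mapsto s_\tau$ is injective by Lemma 3.2 and its proof. Each sample therefore creates at most one jump, and almost surely no two samples create the same jump.

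By Lemma 2.1, at most one sample has a choice of destination, and fairness determines how its mass is divided. It is split exactly when
$$
G_N(\hat\theta-)>0>G_N(\hat\theta+).\tag{16}
$$
By (7), samples in the same group with different log-odds have different destinations. A split thus creates an atom of mass less than $1/N$.

We now compute the probability of (16). By tightness and a subsequence argument, it suffices to treat deterministic group sizes for which each $\sqrt N(\hat p_a-p_a)$ converges. Put $\tau_a(z)=\epsilon_a(\theta+z/\sqrt N)/\hat p_a$. For some constant $b$, and locally uniformly in $z$, the variable $\sqrt N\,G_N(\theta+z/\sqrt N)$ has mean $b-\kappa z+o(1)$ and variance $w^2+o(1)$, where
$$
w^2=\sum_a\operatorname{Var}_a\big(\sigma(u_{t_a}(S))\big)/p_a>0 .
$$
By Chebyshev's inequality and monotonicity, $\sqrt N(\hat\theta-\theta)$ is tight under this conditioning.

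Let $W_{N,a}(z)$ be the sum $NG_N(\theta+z/\sqrt N)$ with the term of one sample from group $a$ removed. Suppose that this sample has log-odds $s_{\tau_a(z)}$. It is then split exactly when $W_{N,a}(z)$ lies in the open interval $O_{N,a}(z)$ with endpoints $-\epsilon_a\sigma(u^\pm_{\tau_a(z)})/\hat p_a$. This interval has length $\Delta_{\tau_a(z)}/\hat p_a$.

The splitting events for different samples are almost surely disjoint. Sum over the $N\hat p_a$ samples of each group, and change variables from the log-odds to $z$ using $ds_\tau/d\tau=\Delta_\tau/J_\tau$. For every $r>0$, we obtain
$$
\Pr\big(\mathcal S_N,\ \sqrt N|\hat\theta-\theta|\le r\big)=\sum_a\int_{\{|z|\le r,\ |\tau_a(z)|>t_c\}}f_a(s_{\tau_a(z)})\frac{\Delta_{\tau_a(z)}}{J_{\tau_a(z)}}\,\sqrt N\Pr\big(W_{N,a}(z)\in O_{N,a}(z)\big)\,dz .
$$

The variable $\sigma(u_{t_a}(S))$ has no atoms in group $a$, because $u_{t_a}$ is injective. Lemma B.1, applied along convergent sequences $z_N$, therefore gives
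$$
\sqrt N\Pr\big(W_{N,a}(z)\in O_{N,a}(z)\big)=\frac{\Delta_{\tau_a(z)}}{p_a}\,\mathfrak n_w(b-\kappa z)+o(1)
$$
uniformly on the domain of integration. Here $\mathfrak n_w$ is the density of $\mathcal N(0,w^2)$.

If $|t_a|<t_c$, the domain is eventually empty. If $|t_a|=t_c$, the integrand tends to zero uniformly, since $\Delta_{\tau_a(z)}\to0$ and $\Delta_\tau/J_\tau\le1/4$. If $|t_a|>t_c$, it tends to
$$
\frac{f_a(s_{t_a})\Delta_{t_a}^2}{p_aJ_{t_a}}\,\mathfrak n_w(b-\kappa z).
$$
Let $r\to\infty$ and use $\int\mathfrak n_w(b-\kappa z)\,dz=1/\kappa$. The resulting limit does not depend on the subsequence, and the theorem follows. ∎

### A.3. Proofs of Section 4

Constants in this subsection depend only on $d$ and $R$. The function
$$
\Phi(x,t)=\max_z\big\{x^\top z-\tfrac12\|z\|^2-t\,h(z)\big\}
$$
is jointly convex, and every minimizer $z$ of (1) provides a subgradient $(z,-h(z))$. For fixed $t$, the function $\Phi(\cdot,t)$ is differentiable almost everywhere, so the minimizer is almost everywhere unique. At a point of uniqueness, $T_t(x)$ is jointly continuous in $(x,t)$. In particular, $m_a$ is continuous.

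The upper bounds rest on the next lemma. Its proof controls the Laplacian of a convex function by integration by parts, as in [3], and combines this with convexity in the multiplier.

**Lemma A.2 (Stability).** *Let $(h,\mathbb P)\in\mathcal C(R)$ and $|t|,|t'|\le2R^2$. Then*
$$
\mathbb E_a\|T_t(X)-T_{t'}(X)\|^2\le K\,\mathbb E_a\|T_t(X)-T_{t'}(X)\|\le K\sqrt{|t-t'|\,|m_a(t)-m_a(t')|}.\tag{17}
$$
*If $(h,\mathbb P)\in\mathcal C_{\rm sm}(R)$, then also*
$$
\mathbb E_a\|T_t(X)-T_{t'}(X)\|^2\le K|t-t'|,\qquad|t-t'|\le K|m_a(t)-m_a(t')|.\tag{18}
$$

**Proof.** The first inequality in (17) holds because the displacements are bounded. For the second, let $t<t'$, let $\rho$ be the density of $X$ in group $a$, and let $\Psi$ be a mollification of $\Phi$ in $(x,t)$ at scale at most one. Then $\Psi$ is smooth and convex, with $|\partial_t\Psi|\le1$ and $\|\nabla_x\Psi\|\le\|x\|+K$ on the relevant range of $t$. Its Hessian is positive semidefinite, so
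$$
\|\partial_t\nabla_x\Psi\|^2\le\partial_t^2\Psi\cdot\operatorname{tr}\nabla_x^2\Psi .
$$
The Cauchy–Schwarz inequality gives
$$
\Big(\int\|\nabla_x\Psi(x,t')-\nabla_x\Psi(x,t)\|\,\rho\,dx\Big)^2\le\int\big[\partial_t\Psi(x,t')-\partial_t\Psi(x,t)\big]\rho\,dx\cdot\int_t^{t'}\!\!\int\operatorname{tr}\nabla_x^2\Psi\;\rho\,dx\,d\tau .
$$
With $\omega(x)=\exp(-\sqrt{1+\|x\|^2}/R)$, we have $\rho\le K\omega$, and hence
$$
\int\operatorname{tr}\nabla_x^2\Psi\;\rho\,dx\le K\int\operatorname{tr}\nabla_x^2\Psi\;\omega\,dx=-K\int\nabla_x\Psi^\top\nabla\omega\,dx\le K .
$$
As the mollification scale tends to zero, $\nabla\Psi(x,\tau)\to(T_\tau(x),-h(T_\tau(x)))$ at every point of uniqueness. Dominated convergence proves (17).

In the smooth case, $\|\nabla h\|^2\le2R$ because $0\le h\le1$. Thus $|m_a(t)-m_a(t')|\le K\,\mathbb E_a\|T_t(X)-T_{t'}(X)\|$. Inserting this in (17) gives the first bound in (18).

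For the second bound, fix $x$ and let $e(t)$ be the optimal value in (1). Put $\delta=t'-t$, $z=T_t(x)$, $b=\nabla h(z)$ and $L=1+2R^3$. Optimality gives $x=z+tb$. The objective for $t'$ therefore has gradient $\delta b$ at $z$, and its gradient is $L$-Lipschitz. Evaluating it at $z-\delta b/L$ gives
$$
e(t)+\delta h(T_{t'}(x))\le e(t')\le e(t)+\delta h(z)-\frac{\delta^2\|b\|^2}{2L}.
$$
Also $\|\nabla h(x)\|\le\|b\|+R|t|\,\|b\|\le L\|b\|$. Taking expectations yields $|m_a(t)-m_a(t')|\ge|\delta|/(2L^3R)$. ∎

**Proof of Theorem 4.1.** *Upper bounds.* Let $\theta\in[-R,R]$ be a zero of $G$, and let $\hat\theta$ maximize the empirical dual objective over $[-R,R]$. If a group is empty, use the identity map. Write $\hat m_a$ and $G_N$ for the empirical versions of $m_a$ and $G$, and put
$$
\eta=\max_a|\hat p_a/p_a-1|,\qquad\mathcal E=\sum_a\sup_t|\hat m_a(t)-m_a(t)|.
$$
The event $\eta>1/2$ has exponentially small probability, and the loss on it is $O(N)$. We may therefore restrict to $\eta\le1/2$, where $|\hat t_a|\le2R^2$.

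On this event, both $\eta$ and $\mathcal E$ have expectation $O(N^{-1/2})$. For $\mathcal E$, write $h(T_t(x))=\int_0^1\mathbf 1\{h(T_t(x))>v\}\,dv$. For fixed $v$, these sets are nested in $t$ and form a class of VC dimension at most one. The standard uniform deviation bound, applied conditionally on the labels and integrated over $v$, gives the claim.

If $|\hat\theta-\theta|\le R\eta$, then $|\hat t_a-t_a|\le K\eta$. By Lemma A.2, the loss is at most $K\sqrt\eta$, and at most $K\eta$ in the smooth case.

Suppose instead that $\hat\theta>\theta+R\eta$; the remaining case is symmetric. Then $\hat\theta>-R$, so optimality gives $G_N(\hat\theta-)\ge0$. By continuity of $m_a$ and $G(\theta)=0$,
$$
\sum_a\epsilon_a\big(m_a(\hat t_a)-m_a(t_a)\big)\ge-\mathcal E .
$$
Both summands are nonpositive, because $\hat\theta/\hat p_a>\theta/p_a$ for both groups. Hence $|m_a(\hat t_a)-m_a(t_a)|\le\mathcal E$. By Lemma A.2, the loss is at most $K\sqrt{\mathcal E}$, and at most $K\mathcal E$ in the smooth case. Taking expectations proves both upper bounds.

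*Lower bound for smooth classifiers.* Take the first feature as in Example 3.6, with any other features independent and standard normal. If $R$ is large, then for each $M$ the neighborhood $\mathcal U_N(M)$, paired with $h(x)=\sigma(x_1)$, eventually lies in $\mathcal C_{\rm sm}(R)$. Theorem 3.4 with $H=1/2$ gives the bound.

*Lower bound for continuous classifiers.* Put $\delta=N^{-1/4}/4$. Let $h$ depend only on $x_1$, be constant on each side of $[-1,7]$, and interpolate linearly between the points
$$
(-1,1),\quad(-\tfrac12,0),\quad(0,1),\quad(\tfrac12,\delta),\quad(1,1),\quad(6,1),\quad(7,\tfrac12).
$$
For $t\in\{1,2\}$, define $\mathbb P_t$ as follows. Each cell $(a,y)$ has probability $1/4$. The features other than $X_1$ are independent and uniform on $[0,1]$. Outside group 1, $X_1$ is uniform on $[9,10]$. In group 1, it has the law
$$
q_t\operatorname{Unif}[-\tfrac12,\tfrac12]+(1-q_t)\operatorname{Unif}[3,4],\qquad q_t=\frac1{2-\delta+2t\delta^2}\in\Big[\frac12,\frac47\Big].
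$$

We claim that $\theta=t/4$ is a zero of $G$ under $\mathbb P_t$. This multiplier gives $t_1=t$ and $t_0=-t$, so displacements are at most $2$. Points with $x_1\in[3,4]\cup[9,10]$ can then reach only a flat part of $h$ and do not move.

For $x_1\in[-\frac12,\frac12]$, the objective in (1) is strictly increasing on $[-\frac12,0]$ and strictly decreasing on $[0,\frac12]$. Indeed, the quadratic term has slope at most $1$ in absolute value there, while $th$ has slope at least $3/2$ in absolute value. Any destination outside $[-\frac12,\frac12]$ is worse than the nearest endpoint. Comparing the two endpoints shows that $x_1$ moves to $\frac12$ if $x_1>t\delta$ and to $-\frac12$ if $x_1<t\delta$. Therefore
$$
m_1(t)=1-q_t+q_t\,\delta\big(\tfrac12-t\delta\big)=\tfrac12=m_0(-t).
$$
This proves the claim, and it shows that $(h,\mathbb P_t)\in\mathcal C(R)$ for all $N$ once $R$ is large.

Since $|q_1-q_2|\le\delta^2$, the chi-square divergence between $\mathbb P_1$ and $\mathbb P_2$ is at most $2\delta^4$. The Kullback–Leibler divergence between their $N$-fold products is thus at most $2N\delta^4=1/128$. By Pinsker's inequality, their total variation distance is at most $1/16$.

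The two perturbations differ by a unit vector on $\{I_1=1,\ \delta<x_1<2\delta\}$. This set has mass at least $\delta/8$ under the minimum of the measures $\mathbb P_1$ and $\mathbb P_2$. The two losses of any map therefore sum to at least $\delta/16$. Integrating against the minimum of the two sample laws gives
$$
\max_{t\in\{1,2\}}\operatorname{Risk}(\widehat T,\mathbb P_t)\ge\frac12\cdot\frac{\delta}{16}\cdot\frac{15}{16}\ge\frac{N^{-1/4}}{140}
$$
for every estimator. ∎

## Appendix B. Auxiliary Result

Theorem 3.5 uses a triangular-array version of the classical nonlattice local limit theorem [14]. We include the standard Fourier argument.

**Lemma B.1 (Local limit theorem).** *Let $W_N$ be a sum of independent, uniformly bounded random variables, of which $N_a$ have law $\nu_{N,a}$, for $a=0,1$. Suppose that $N_a/N\to p_a>0$, that $\nu_{N,a}$ converges weakly to an atomless law $\nu_a$, and that $\mathbb EW_N/\sqrt N\to b$. Put $w^2=\sum_ap_a\operatorname{Var}(\nu_a)$. Then*
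$$
\sqrt N\Pr(W_N\in O)-|O|\,\mathfrak n_w(b)\to0
$$
*uniformly over intervals $O$ contained in a fixed bounded set.*

**Proof.** Fix $L>0$. For large $N$, the characteristic function of $\nu_{N,a}$ has modulus at most $e^{-c\xi^2}$ on $[-L,L]$. Near zero, this follows from a Taylor expansion, since the variables are bounded and their variances are bounded below. Away from zero, it follows from locally uniform convergence to the characteristic function of a nonlattice law. Hence $|\mathbb Ee^{i\xi W_N/\sqrt N}|\le e^{-c\xi^2}$ for $|\xi|\le L\sqrt N$.

Let $k$ be continuous and integrable, with Fourier transform $\hat k$ supported in $[-L,L]$. Fourier inversion, the central limit theorem and dominated convergence give
$$
\sqrt N\,\mathbb Ek(W_N)=\frac1{2\pi}\int\hat k(\xi/\sqrt N)\,\mathbb Ee^{i\xi W_N/\sqrt N}\,d\xi\to\mathfrak n_w(b)\int k .
$$
The indicator of a bounded interval $O$ has majorants and minorants of this type whose integrals tend to $|O|$ as $L\to\infty$, namely the Beurling–Selberg functions [16]. This proves the claim for fixed $O$. Monotonicity in the endpoints gives uniformity. ∎
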